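# A SHORT PROOF OF THE KIMURA–YAO CONTINUITY THEOREM FOR VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Yao proved that the solution mapping of a parametric vector equilibrium problem is continuous if its values are nonempty, the constraint mapping is continuous with compact convex values, and the objective is $C$-continuous, $(-C)$-continuous and strictly $(-C)$-properly quasiconvex in the unknown. We derive this theorem from three equivalences and one elementary lemma on open sets, without nets or scalarization. The same lemma replaces the Fan–KKM theorem in their companion result, in which nonemptiness follows from a diagonal condition and $C$-quasiconvexity in the last variable.

*Key words and phrases:* Vector equilibrium problem, Solution mapping, Semicontinuity, Connectedness.

## 1. Introduction

Throughout, $X$ is a nonempty subset of a real topological vector space, $Z$ is a real topological vector space, and $C\subset Z$ is a convex cone with nonempty interior. The parameters lie in topological spaces $\Gamma$ and $\Lambda$. Given $f:\Gamma\times X\times X\to Z$ and $A:\Lambda\to 2^X\setminus\{\emptyset\}$, we put $T=\Gamma\times\Lambda$, and for $t=(p,\lambda)$ we write $A(t)=A(\lambda)$ and $f(t,x,y)=f(p,x,y)$. The parametric vector equilibrium problem at $t$ is

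$$\text{(PVEP)}\qquad \text{find } x\in A(t) \text{ with } f(t,x,y)\notin-\operatorname{int}C \text{ for every } y\in A(t).$$

Its set of solutions is denoted by $\Omega(t)$.

The main theorem of Kimura and Yao [10, Theorem 6.1] gives conditions for the continuity of $\Omega$, assuming that solutions exist. Their proof obtains upper semicontinuity from a characterization by subnets. It obtains lower semicontinuity from a separate covering argument, which uses three propositions on sums of interiors and closures. A second form of the theorem [10, Theorem 6.3] does not assume that solutions exist. Its proof rests on the Fan–KKM theorem [5], a result of the strength of Brouwer's fixed point theorem.

For quasiequilibrium problems, where lower semicontinuity is also approached through a strict form of the inequality, see Anh and Khanh [1, 2]. Han and Huang [8, Theorem 3.1] treat fixed point problems by a sequential argument with the same division into cases as in [10]. Nonlinear scalarization has been applied to related problems, under other hypotheses, in [11, 12].

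The aim of this note is to prove both forms of the theorem, in their full generality, from a single fact: the quantifiers "for some $y\in A(t)$" and "for all $y\in A(t)$" preserve open conditions when $A$ is continuous and compact-valued. For an open set $V$, the condition $\Omega(t)\subset V$ has the form $\forall x\,\exists y$. The condition that $V$ contains a strict solution has the form $\exists x\,\forall y$. Under the hypotheses of the theorem, $\Omega(t)\cap V\ne\emptyset$ is the disjunction of these two conditions. Both semicontinuities follow, and no subnet criterion, scalarizing function, maximum theorem or fixed point theorem is involved.

The ingredients have earlier sources. The fact about quantifiers is a form of the tube lemma and belongs to the classical theory of set-valued mappings [3]. Its universal half, and its use as a method of proof, appear in Escardó [4, Lemma 4.2 and Section 5], who credits Nachbin. Moving along a segment to reach a strict solution is the idea of [10, Theorem 5.1]. The existence argument adapts the level set method of Joó [9] (see also [6]), and the elementary nature of the KKM principle for convex-valued mappings is known from Granas and Lassonde [7]. What we contribute is the reduction of the continuity theorem to the equivalences (5)–(7) below, and the observation that the same lemma settles existence in [10, Theorem 6.3].

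Section 2 contains the definitions and the lemma. Section 3 deals with existence. Section 4 proves the main theorem, Theorem 4.1, from Section 2 alone, and then deduces its second form.

## 2. Preliminaries

The following notions are those used in [10].

**Definition 2.1.** ($C$-continuity). A mapping $h$ from a topological space to $Z$ is *$C$-continuous* if, for every point $q$ and every neighborhood $W$ of $h(q)$, we have $h(q')\in W+C$ for all $q'$ near $q$. Replacing $C$ by $-C$ defines *$(-C)$-continuity*.

**Definition 2.2.** (Cone quasiconvexity). Let $K$ be convex and $h:K\to Z$.

(i) $h$ is *$C$-quasiconvex* if $\{x\in K:h(x)\in z-C\}$ is convex for every $z\in Z$.

(ii) $h$ is *strictly $(-C)$-properly quasiconvex* if, whenever $u$ lies in the open segment between distinct points $x,x'\in K$,
$$h(u)\in h(x)+\operatorname{int}C\quad\text{or}\quad h(u)\in h(x')+\operatorname{int}C.$$

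**Remark 1.** The word "distinct" is left implicit in [10, Definition 2.2]. Allowing $x=x'$ would force $0\in\operatorname{int}C$.

**Definition 2.3.** (see [3]). Let $Q$ be a topological space. A mapping $B:Q\to2^X$ is *upper semicontinuous* if $\{q:B(q)\subset V\}$ is open for every open $V\subset X$. It is *lower semicontinuous* if $\{q:B(q)\cap V\neq\emptyset\}$ is open for every such $V$. It is *continuous* if it has both properties.

In [10], upper semicontinuity on the whole domain also includes compactness of the values, so we shall verify this too.

**Lemma 2.1.** *Let $B:Q\to2^X\setminus\{\emptyset\}$ be continuous with compact values, and let $O\subset Q\times X$ be open. Then the sets*
$$\{q:(q,y)\in O\text{ for some }y\in B(q)\},\qquad \{q:(q,y)\in O\text{ for all }y\in B(q)\}$$
*are open.*

*Proof.* Let $q$ lie in the first set, with witness $y$. Choose an open box $U\times W\subset O$ containing $(q,y)$. Then $\{q'\in U:B(q')\cap W\ne\emptyset\}$ is a neighborhood of $q$ inside the first set.

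Let $q$ lie in the second set. Cover $\{q\}\times B(q)$ by finitely many open boxes $U_i\times W_i\subset O$ with $q\in U_i$. Then $\{q'\in\bigcap_iU_i:B(q')\subset\bigcup_iW_i\}$ is a neighborhood of $q$ inside the second set. ∎

We handle the cone through the two open sets
$$N=-\operatorname{int}C,\qquad P=(Z\setminus N)+\operatorname{int}C.$$
For $Z=\mathbb R$ and $C=\mathbb R_+$, these are the negative and the positive numbers. The set $\operatorname{int}C+C$ is an open subset of $C$, so it lies in $\operatorname{int}C$. Hence
$$N-C\subset N,\qquad P+C\subset P,\qquad N\cap P=\emptyset, \tag{1}$$
where the last relation follows from the first. Taking $W=N$ or $W=P$ in Definition 2.1 now gives
$$h^{-1}(N)\text{ is open if $h$ is $(-C)$-continuous};\qquad h^{-1}(P)\text{ is open if $h$ is $C$-continuous}. \tag{2}$$
Finally, for $h,x,x',u$ as in Definition 2.2 (ii), the definition of $P$ gives
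$$h(x)\notin N\ \text{ and }\ h(x')\notin N\quad\Longrightarrow\quad h(u)\in P. \tag{3}$$

## 3. An Existence Result for PVEP

In this section the parameter is fixed and omitted.

**Theorem 3.1.** *Let $K\subset X$ be nonempty, compact and convex, and let $g:K\times K\to Z$ satisfy the following conditions:*

(i) *$g$ is $(-C)$-continuous;*

(ii) *$g(\cdot,y)$ is strictly $(-C)$-properly quasiconvex for every $y\in K$;*

(iii) *$g(x,\cdot)$ is $C$-quasiconvex and $g(x,x)\notin-\operatorname{int}C$ for every $x\in K$.*

*Then some $x\in K$ satisfies $g(x,y)\notin-\operatorname{int}C$ for all $y\in K$.*

*Proof.* The set $G(y)=\{x\in K:g(x,y)\notin N\}$ contains $y$. It is closed in $K$ by (2), and convex by (3) and (1). Moreover,
$$G(y)\subset G(a)\cup G(b)\qquad\text{for } a,b\in K \text{ and } y\in[a,b]. \tag{4}$$
Indeed, suppose that $g(x,a),g(x,b)\in N$. For small $\varepsilon>0$, both vectors lie in $z-C$, where $z=\varepsilon g(x,a)\in N$. So (iii) gives $g(x,y)\in z-C\subset N$.

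By compactness, it suffices to show that any $n$ of the sets $G(y)$, with repetitions allowed, have a common point. This holds for $n=1$. Assume it for $n$, take $a,b,y_2,\dots,y_n\in K$, and put
$$H(y)=G(y)\cap G(y_2)\cap\dots\cap G(y_n)\qquad(y\in K).$$
These sets are nonempty, convex and closed in $K$. We must show that $H(a)$ meets $H(b)$.

For $c\in\{a,b\}$, let $I_c=\{y\in[a,b]:H(y)\cap H(c)\neq\emptyset\}$. Its complement in $[a,b]$ is defined by the condition "$g(x,y)\in N$ for all $x\in H(c)$". Thus $I_c$ is closed, by Lemma 2.1 for the constant mapping with value $H(c)$. We have $a\in I_a$ and $b\in I_b$, and $I_a\cup I_b=[a,b]$ by (4). As $[a,b]$ is connected, there is $y\in I_a\cap I_b$. The connected set $H(y)$ is then covered by the closed sets $H(a)$ and $H(b)$ and meets both. Hence $H(a)\cap H(b)\ne\emptyset$. ∎

**Remark 2.** Condition (ii) makes the sets $G(y)$ convex, which is why connectedness suffices. It is among the hypotheses of [10, Theorem 6.3]. The existence theorems in [10, Section 3] do not assume it, and we do not reprove them.

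## 4. Continuity of $\Omega$

The next statement contains [10, Theorem 6.1].

**Theorem 4.1.** *Assume the following conditions:*

(i) *$A$ is continuous with compact convex values;*

(ii) *$f$ is both $C$-continuous and $(-C)$-continuous on $\Gamma\times X\times X$;*

(iii) *$f(t,\cdot,y)$ is strictly $(-C)$-properly quasiconvex on $A(t)$ for all $t\in T$ and $y\in A(t)$;*

(iv) *$\Omega(t)\ne\emptyset$ for all $t\in T$.*

*Then $\Omega$ is continuous on $T$ and has compact values.*

*Proof.* By (2), $\Omega(t)$ is closed in $A(t)$, hence compact. Define the set of strict solutions by
$$\Sigma(t)=\{x\in A(t):f(t,x,y)\in P\text{ for all }y\in A(t)\}.$$
It lies in $\Omega(t)$ by (1). For every open $V\subset X$ we have

$$\Omega(t)\subset V\iff \forall x\in A(t)\ \ \exists y\in A(t)\ \ \big[\,x\in V\ \text{ or }\ f(t,x,y)\in N\,\big], \tag{5}$$

$$\Sigma(t)\cap V\ne\emptyset\iff \exists x\in A(t)\ \ \forall y\in A(t)\ \ \big[\,x\in V\ \text{ and }\ f(t,x,y)\in P\,\big], \tag{6}$$

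$$\Omega(t)\cap V\neq\emptyset\iff \Omega(t)\subset V\ \ \text{ or }\ \ \Sigma(t)\cap V\ne\emptyset. \tag{7}$$

Here (5) and (6) restate the definitions. In (7), the implication from right to left follows from (iv) and $\Sigma(t)\subset\Omega(t)$. For the converse, suppose that $\Omega(t)$ contains a point $x\in V$ and a point $x'\notin V$. The open segment between them lies in $\Sigma(t)$ by (3), and its points near $x$ lie in $V$.

By (2), each bracket defines an open subset of $T\times X\times X$. Apply Lemma 2.1 first to the variable $y$, with $Q=T\times X$ and $B(t,x)=A(t)$, and then to $x$, with $Q=T$ and $B=A$. This shows that (5) and (6) define open subsets of $T$. Therefore so does (7). Openness in (5) is upper semicontinuity of $\Omega$, and openness in (7) is lower semicontinuity. ∎

The second form of the theorem, [10, Theorem 6.3], is contained in the following.

**Theorem 4.2.** *Assume conditions* (i)–(iii) *of Theorem 4.1. Suppose also that, for all $t\in T$ and $x\in A(t)$, the mapping $f(t,x,\cdot)$ is $C$-quasiconvex on $A(t)$ and $f(t,x,x)\notin-\operatorname{int}C$. Then $\Omega$ is continuous on $T$ and has nonempty compact values.*

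*Proof.* Theorem 3.1, with $K=A(t)$ and $g=f(t,\cdot,\cdot)$, supplies condition (iv) of Theorem 4.1. ∎

**Example 1.** Both alternatives in (7) are needed. Take $Z=\mathbb R$, $C=\mathbb R_+$, $\Gamma=[0,1]$, $A\equiv X=[-1,1]$ and $f(p,x,y)=y^2-x^2+p$. Theorem 4.2 applies, and
$$\Omega(p,\lambda)=\{x:x^2\le p\},\qquad \Sigma(p,\lambda)=\{x:x^2<p\}.$$
For $V=(-\tfrac12,\tfrac12)$, only the first alternative holds at $p=0$, and only the second at $p=1$.

**Remark 3.** The same proof gives the remaining continuity result of Kimura and Yao, [10, Theorem 6.2]. There $\lambda$ is fixed, $K=A(\lambda)$ is compact and convex, and (iii) and (iv) hold. In place of (ii), each $f(\cdot,\cdot,y)$ with $y\in K$ is $(-C)$-continuous, and each $f(\cdot,x,\cdot)$ is $C$-continuous. Since $K$ is constant, the existential quantifiers in (5) and (6) are unions of open sets indexed by $K$, so no continuity in the existentially quantified variable is needed. Lemma 2.1 handles the universal quantifiers. The proofs of (7) and of compactness are unchanged. Thus $\Omega(\cdot,\lambda)$ is continuous on $\Gamma$ with compact values.
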